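# A Short Proof that Perturbed SVRG Escapes Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing an average $f$ of $n$ functions on $\mathbb R^d$, each $l$-smooth and $\rho$-Hessian Lipschitz, from a point with finite optimality gap $\Delta$. Wang's thesis states, under an unproved concentration conjecture, that SVRG with uniform random perturbations reaches an $\epsilon$-second-order stationary point using $\tilde O(n^{3/4}/\epsilon^2)$ mini-batch gradients.

We give a short, unconditional proof of this rate for $\epsilon\le l^2/\rho$, with the same algorithm and step size $1/l$. One descent inequality is applied twice: to $f$, and to a quadratic form in the difference of two coupled runs.

Our statement differs from the printed one in three ways. The perturbation radius is smaller, the batch size is raised when $n$ is only polylogarithmic in $d/\epsilon$, and the iteration count has a squared logarithm in place of a single one. Three examples, which the proof does not use, show that none of these changes can be dropped.

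# Chapter 1. Introduction

## 1.1 Background

Many learning problems take the form

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x)$$

with non-convex $f_i$. A point with small gradient may be a saddle, so one also asks for a nearly positive semidefinite Hessian. Gradient descent reaches such a point if it is occasionally perturbed at random [JGN+17], but each of its steps costs $n$ component gradients.

SVRG [JZ13] takes cheaper steps. The main theorem of [Wan18, Theorem 3.2] says that a perturbed version, PSVRG, also escapes saddle points. The argument given there is a sketch. It assumes that several bounds in expectation also hold with high probability [Wan18, Conjecture 3.1].

## 1.2 Our Contributions

We prove the theorem without that conjecture.

**Theorem 1.1** (Simplified version of Theorem 3.1 and Corollary 3.2). *Let each $f_i$ be $l$-smooth and $\rho$-Hessian Lipschitz, let $\Delta<\infty$, and let $0<\epsilon\le l^2/\rho$. With step size $1/l$, epoch length $\lceil n^{1/4}\rceil$, batch size $\tilde O(n^{3/4})$ and the remaining parameters of Section 3.2, PSVRG reaches an $\epsilon$-second-order stationary point after an expected*

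$$O\Big(1+\frac{l\Delta}{\epsilon^2}\log^2\frac{2dl^2}{\rho\epsilon}\Big)$$

*iterations.*

The whole proof is in Chapter 4. The only result it quotes is Hoeffding's inequality for vectors.

The earlier analyses of perturbed variance-reduced methods [Wan18, GLWW19, Li19] follow the difference of two coupled runs. They freeze the Hessian, unroll the recursion, and show by induction that each accumulated error stays below the leading term. This requires sharp estimates for the difference and for its sampling error at every step. We replace that induction with one telescoping sum (Lemma 4.4).

Function values are handled only in expectation. We therefore need no high-probability descent lemma, and no random stopping of epochs as in [GLWW19, Li19]. The two-phase analysis of [Wan18] and its case distinction between $n$ and $\epsilon$ also disappear.

## 1.3 Related Works

Non-convex SVRG finds first-order stationary points with $O(n+n^{2/3}/\epsilon^2)$ gradients [AZH16, RHS+16, LL18]. The work closest to ours is by Ge, Li, Wang and Wang [GLWW19]. They give a complete second-order analysis of a perturbed SVRG with additional stopping rules, and of a stabilized variant that depends only logarithmically on the Hessian Lipschitz constant of the components. Li [Li19] gives a simpler analysis for a different, recursive gradient estimator.

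| Analysis | Method | Stochastic gradients, up to logarithms |
|---|---|---|
| [JGN+17] | perturbed GD | $n/\epsilon^2$ |
| [Wan18], conditional | PSVRG | $n^{3/4}/\epsilon^2$ (mini-batches only) |
| [GLWW19] | perturbed and stabilized SVRG | $n^{2/3}/\epsilon^2+n/\epsilon^{1.5}$ |
| [Li19] | SSRGD | $n^{1/2}/\epsilon^2+n/\epsilon^{1.5}$ |
| Corollary 3.2(a) | PSVRG | $n^{3/4}/\epsilon^2$ (mini-batches only) |
| Corollary 3.2(b) | PSVRG | $n^{2/3}/\epsilon^2+n/\epsilon^{1.5}$ |

*Table 1.1: Methods based on random perturbation, with $l,\rho,\Delta$ constant.*

Other methods search explicitly for negative curvature [AZL18, Zho26]. They reach comparable or better rates, but their analyses do not apply to PSVRG.

Several of our ingredients are borrowed.

- The two-point coupling comes from [JGN+17]. Its reflection form appears in [JNG+21], which also uses the principle that a run must either improve or stay local.
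- Sharing mini-batches between the coupled runs, and splitting the error as in (4.6), follow [GLWW19].
- Lemmas 4.1–4.3 are the usual first-order analysis of mini-batch SVRG [RHS+16, LL18], with weights added.
- Proving instability with an indefinite quadratic form goes back to Lyapunov and Chetaev. Our form is suggested by the classical monotonicity of the Rayleigh quotient under power iteration.

To our knowledge, Lemma 4.4 and its use for escaping saddle points are new.

# Chapter 2. Preliminaries

## 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\lambda_{\min}$ for the least eigenvalue. Logarithms are natural. The notation $\tilde O$ hides factors polylogarithmic in $d$ and $l^2/(\rho\epsilon)$. The initial point is $y_0$, and $\Delta=f(y_0)-\inf f$.

## 2.2 Definitions

**Definition 2.1.** A function is *$l$-smooth* if its gradient is $l$-Lipschitz. It is *$\rho$-Hessian Lipschitz* if its Hessian is $\rho$-Lipschitz in spectral norm.

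As in [Wan18, Section 1.1], every $f_i$ has both properties, and hence so does $f$.

**Definition 2.2.** A point $x$ is an *$\epsilon$-second-order stationary point* if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$. We call all other points *bad*.

## 2.3 Algorithm: SVRG

Fix an epoch length $m$, a batch size $b$, a step size $\eta$ and a horizon $T$. Let $s(t)=m\lfloor t/m\rfloor$ be the latest snapshot time.

**Algorithm 1 (a run of SVRG from $x_0$).** For $t=0,\dots,T-1$, draw a multiset $I_t$ of $b$ independent uniform indices, and set

$$v_t=\frac1b\sum_{i\in I_t}\big(\nabla f_i(x_t)-\nabla f_i(x_{s(t)})\big)+\nabla f(x_{s(t)}),\qquad x_{t+1}=x_t-\eta v_t .$$

We control mini-batch averages with the following case of [Pin94, Theorem 3.5].

**Theorem 2.3** (Vector Hoeffding inequality). *If $Z_1,\dots,Z_b$ are i.i.d. in $\mathbb R^d$ and $\|Z_j\|\le\sigma$, then for all $u>0$,*

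$$\Pr\Big(\Big\|\frac1b\sum_jZ_j-\mathbb EZ_1\Big\|>u\sigma\Big)\le2\exp(-bu^2/8).$$

# Chapter 3. Main Result

## 3.1 The Algorithm

The following is Algorithm 3 of [Wan18], written one *super-epoch* at a time. Our $T$ is called $t_{thres}$ there.

**Algorithm 2 (PSVRG with radius $r$ and threshold $\mathscr F$).** For $k=0,1,2,\dots$:

1. Run Algorithm 1 from $y_k$, ending at $\tilde y$.
2. Draw $\zeta$ uniformly from the ball of radius $r$ about $0$. Run Algorithm 1 from $y_k+\zeta$ with fresh mini-batches, ending at $\hat y$.
3. Set $y_{k+1}=\tilde y$ if $f(y_k)-f(\tilde y)\ge\mathscr F$. Otherwise set $y_{k+1}=\hat y$.

The two runs advance together. For $0\le t<T$, *iteration $kT+t$* refers to their points $x_t$ in super-epoch $k$.

The algorithm has no stopping test, so convergence means reaching an $\epsilon$-second-order stationary point, as in [GLWW19]. Let $\tau$ be the first iteration at which the perturbed run is at such a point. Let $N_k$ be the number of bad points among $x_0,\dots,x_{T-1}$ in the perturbed run of super-epoch $k$.

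## 3.2 Convergence Rate of PSVRG

**Theorem 3.1** (Main Theorem). *Let each $f_i$ be $l$-smooth and $\rho$-Hessian Lipschitz, let $\Delta<\infty$, and let $0<\epsilon\le l^2/\rho$. Write $K=T\sqrt{\rho\epsilon}/l$ and $\chi=\log\frac{1500\,dl^2}{\rho\epsilon}$. Suppose that*

$$K\ge16\chi,\qquad b\ge50m^2K\log(16T),\qquad\eta=\frac1l,\qquad r=\frac{\sqrt{\epsilon/\rho}}{32T},\qquad\mathscr F\ge lr^2T .$$

*Then for every $S\ge1$,*

$$f(y_0)-\mathbb Ef(y_S)\ \ge\ \frac{\epsilon^2}{1024\,lK^2}\sum_{k<S}\Big(\mathbb EN_k-\frac12\Big),\tag{3.1}$$

*and*

$$\mathbb E\tau\ \le\ 1+\frac{2048\,K^2\,l\Delta}{\epsilon^2}.\tag{3.2}$$

These are the two conclusions of [Wan18, Theorem 3.2]. A super-epoch that meets only bad points has $N_k=T$, so (3.1) gives a decrease of order $\epsilon^2/(lK^2)$ per iteration until convergence.

Inequality (3.1) also supplies an output rule. At a uniformly chosen iteration among the first $ST$, the perturbed run is at a bad point with probability at most $\frac{1024K^2l\Delta}{\epsilon^2ST}+\frac1{2T}$.

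**Corollary 3.2.** *In the setting of Theorem 3.1, let $T_0=\lceil16\chi l/\sqrt{\rho\epsilon}\rceil$ and $T_0\le T\le2T_0$. Let $\mathscr F=\epsilon^{1.5}/\sqrt\rho$ and $b_0=\lceil50m^2K\log(16T)\rceil$. In both cases below, $\mathbb E\tau=O(1+\chi^2l\Delta/\epsilon^2)$.*

*(a) Take $m=\lceil n^{1/4}\rceil$ and $b=\max\{\lceil n^{3/4}\rceil,b_0\}$. The expected number of mini-batch gradients before $\tau$ is $\tilde O\big(n^{3/4}(1+l\Delta/\epsilon^2)\big)$. If $T\ge m$, the snapshots add at most the same order plus $O(n)$.*

*(b) Take $m=\lceil n^{1/3}\rceil$ and $b=b_0$. The expected number of gradients before $\tau$, snapshots included, is $\tilde O\big(n+n^{2/3}l\Delta/\epsilon^2+n\sqrt\rho\,\Delta/\epsilon^{1.5}\big)$.*

*Proof.* We have $K=\Theta(\chi)$, $b_0=\tilde O(m^2)$ and $lr^2T=\mathscr F/(1024K)$. Before $\tau$, mini-batches cost at most $4b\tau$ gradients, and snapshots cost at most $2n(1+\tau/m+\tau/T)$. Apply (3.2). ∎

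Part (a) is the setting of [Wan18]. A super-epoch there consists of whole epochs, so $T\ge m$. The batch size equals $\lceil n^{3/4}\rceil$ once $n^{1/4}\ge200K\log(16T)$. Part (b) gives the $n^{2/3}$ leading term sought in [Wan18, Chapter 5] and obtained in [GLWW19].

# Chapter 4. Proof of the Main Theorem

## 4.1 Proof Intuition

A run that travels far decreases $f$ in expectation (Section 4.3). So it suffices to show that a run started near a point of negative curvature is likely to travel far.

Couple two such runs, and let $w_t$ be their difference. Up to sampling error, $w_{t+1}=(I-H_t)w_t$, where $H_t$ is an averaged Hessian. After division by $1+\mu$, this is a gradient step on the quadratic form of $H_t+\mu I$. That form starts negative, and descent keeps it negative. The rescaled difference therefore stays away from zero, which means that $w_t$ grows exponentially. Lowering $\mu$ slightly at each step pays for both the motion of $H_t$ and the sampling error.

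**Normalization.** Replace $f_i(x)$ by $\frac{\rho^2}{l^3}f_i(\frac l\rho x)$ and $\epsilon$ by $\rho\epsilon/l^2$. We may then assume $l=\rho=\eta=1$ and $\epsilon\le1$. Put $a=\sqrt\epsilon/8\le\frac18$. The hypotheses give

$$aT=\frac K8\ge1,\qquad r=\frac a{4T},\qquad(1+a)^T>\frac{64\,dT}{\sqrt a}.\tag{4.1}$$

For the last inequality, $\log(1+a)\ge0.9a$ and $aT\ge2\chi$ give

$$(1+a)^T\ge\exp(0.4aT)\exp(0.5aT)\ge aT\cdot\frac{1500\,d}{64a^2},$$

and $1500>4096\sqrt a$. The iterates up to any fixed time are bounded, so the expectations in the lemmas below are finite.

## 4.2 Some Key Lemmas

Each of the next two inequalities is used once for $f$ and once for the difference of two runs.

**Lemma 4.1.** *If $\varphi$ is $L$-smooth and $z^+=z-\frac1L(\nabla\varphi(z)+\nu)$, then*

$$\varphi(z^+)\le\varphi(z)-\frac{\|\nabla\varphi(z)\|^2-\|\nu\|^2}{2L}.$$

*Proof.* Expand $\varphi(z^+)\le\varphi(z)+\langle\nabla\varphi(z),z^+-z\rangle+\frac L2\|z^+-z\|^2$. ∎

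**Lemma 4.2.** *For any vectors $w_0,\dots,w_T$ and non-increasing weights $\omega_t\ge0$,*

$$\sum_{t<T}\omega_t\|w_t-w_{s(t)}\|^2\le m^2\sum_{t<T}\omega_t\|w_{t+1}-w_t\|^2 .$$

*Proof.* By Cauchy–Schwarz, the $t$-th term on the left is at most $m\sum_{s(t)\le j<t}\omega_j\|w_{j+1}-w_j\|^2$. Each $j$ occurs for at most $m$ values of $t$. ∎

## 4.3 Exploiting Large Gradient

Fix $y$, and let $x_0=y+\zeta,x_1,\dots,x_T$ be a perturbed run. Define

$$\Lambda=\sum_{t<T}\|v_t\|,\qquad D=\sum_{t<T}\mathbb E\|v_t\|^2 .$$

Thus $\Lambda$ is the length of the path, and $\mathbb E\Lambda^2\le TD$.

**Lemma 4.3.** *We have $\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le D$ and $f(y)-\mathbb Ef(x_T)\ge D/4-r^2/2$.*

*Proof.* Given the past, $\xi_t=v_t-\nabla f(x_t)$ has mean zero and second moment at most $\|x_t-x_{s(t)}\|^2/b$. Put $V=\sum_{t<T}\mathbb E\|\xi_t\|^2$. Then $\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2=D-V$, and Lemma 4.2 gives $V\le m^2D/b\le D/4$. By Lemma 4.1,

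$$\mathbb Ef(x_0)-\mathbb Ef(x_T)\ge\tfrac12(D-V)-\tfrac12V\ge D/4 .$$

Finally, smoothness and $\mathbb E\zeta=0$ give $\mathbb Ef(x_0)\le f(y)+r^2/2$. ∎

## 4.4 Exploiting Negative Curvature

The central lemma is deterministic. Put $\kappa=1/(7\sqrt{aT})\le\frac17$.

**Lemma 4.4.** *Let $H_{-1},H_0,\dots,H_{T-1}$ be symmetric matrices of norm at most $1$ with $\sum_{t=0}^{T-1}\|H_t-H_{t-1}\|\le2a$. Suppose that $\langle w_0,H_{-1}w_0\rangle\le-5a\|w_0\|^2$ and that, for $0\le t<T$,*

$$w_{t+1}=w_t-H_tw_t-\nu_t,\qquad\|\nu_t\|\le\kappa\Big(\frac{\|w_t-w_{s(t)}\|}m+a\|w_t\|\Big).\tag{4.2}$$

*Then $\|w_T\|\ge\sqrt a\,(1+a)^T\|w_0\|$.*

*Proof.* Define

$$\mu_{-1}=4a,\qquad\mu_t=\mu_{t-1}-\|H_t-H_{t-1}\|-\frac aT,\qquad G_t=H_t+\mu_tI .$$

Then $a\le\mu_t\le4a$ and $G_t\preceq G_{t-1}-\frac aTI$. Put $P_t=\prod_{0\le j<t}(1+\mu_j)$, $z_t=w_t/P_t$ and $h_t=G_tw_t$. The recursion becomes

$$z_{t+1}=z_t-\frac{G_tz_t+\nu_t/P_t}{1+\mu_t}.$$

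Apply Lemma 4.1 to $\varphi(z)=\frac12\langle z,G_tz\rangle$ with $L=1+\mu_t\in[1,2]$, and then compare $G_t$ with $G_{t-1}$:

$$\langle z_{t+1},G_tz_{t+1}\rangle\le\langle z_t,G_{t-1}z_t\rangle-\frac{\frac12\|h_t\|^2+\frac aT\|w_t\|^2-\|\nu_t\|^2}{P_t^2}.$$

For a sequence of vectors $p$, write $|p|^2=\sum_{t<T}\|p_t\|^2/P_t^2$. Since $\langle z_0,G_{-1}z_0\rangle\le-a\|w_0\|^2$, summing over $t$ gives

$$\langle z_T,G_{T-1}z_T\rangle\le-a\|w_0\|^2-\Big(\tfrac12|h|^2+\tfrac aT|w|^2-|\nu|^2\Big).\tag{4.3}$$

We claim that the bracket is non-negative. We have $w_t-w_{t+1}=h_t-\mu_tw_t+\nu_t$. So (4.2), the triangle inequality for $|\cdot|$, and Lemma 4.2 with $\omega_t=P_t^{-2}$ give

$$|\nu|\le\kappa\big(|h|+5a|w|+|\nu|\big).$$

Since $\kappa/(1-\kappa)\le1/(6\sqrt{aT})$, Cauchy–Schwarz yields

$$|\nu|^2\le\frac{(|h|+5a|w|)^2}{36aT}\le\frac{2+25aT}{36aT}\Big(\tfrac12|h|^2+\tfrac aT|w|^2\Big).$$

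This proves the claim, because $aT\ge1$. Now (4.3) and $G_{T-1}\succeq-I$ give $\|z_T\|^2\ge a\|w_0\|^2$. The lemma follows from $P_T\ge(1+a)^T$. ∎

**Lemma 4.5.** *If $\lambda_{\min}(\nabla^2f(y))\le-5a$, then $\Pr(\Lambda>a)\ge3/8$.*

*Proof.* Let $e$ be a unit eigenvector for the least eigenvalue of $H_{-1}:=\nabla^2f(y)$. Start a second run $x'_t$ at $y+\zeta-2\langle\zeta,e\rangle e$, using the same mini-batches. By symmetry of the ball, its length $\Lambda'$ has the same law as $\Lambda$. Put

$$w_t=x_t-x'_t,\qquad H_{i,t}=\int_0^1\nabla^2f_i(x'_t+\theta w_t)\,d\theta,\qquad H_t=\frac1n\sum_iH_{i,t}.$$

Then $w_0=2\langle\zeta,e\rangle e$ and $w_{t+1}=w_t-H_tw_t-\nu_t$, where

$$\nu_t=\frac1b\sum_{i\in I_t}Y_{i,t}-\frac1n\sum_{i=1}^nY_{i,t},\qquad Y_{i,t}=H_{i,t}w_t-H_{i,s(t)}w_{s(t)}.$$

Each of the following two events has probability at least $7/8$:

$$\|w_0\|\ge\frac r{4d},\tag{4.4}$$

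$$\|\nu_t\|\le\frac\kappa m\max_i\|Y_{i,t}\|\quad\text{for all }t<T.\tag{4.5}$$

For (4.4), let $A$ be the $(d-1)$-dimensional volume of a central section of the ball. The slab $|\langle\zeta,e\rangle|<r/(8d)$ meets the ball in volume at most $rA/(4d)$. The ball contains a double cone of volume $2rA/d$, so the slab has probability at most $1/8$.

For (4.5), note that the $Y_{i,t}$ are determined before $I_t$ is drawn. By Theorem 2.3, the bound fails at a given $t$ with probability at most $2\exp(-b/(49m^2K))\le1/(8T)$.

Suppose that both events hold and that $\Lambda,\Lambda'\le a$. The Hessian Lipschitz condition gives

$$\sum_{t=0}^{T-1}\|H_t-H_{t-1}\|\le r+\tfrac12(\Lambda+\Lambda')\le2a,\qquad\|H_{i,t}-H_{i,s(t)}\|\le a .$$

Hence

$$\|Y_{i,t}\|=\big\|H_{i,s(t)}(w_t-w_{s(t)})+(H_{i,t}-H_{i,s(t)})w_t\big\|\le\|w_t-w_{s(t)}\|+a\|w_t\| .\tag{4.6}$$

So Lemma 4.4 applies. With (4.1) and (4.4), it gives $\|w_T\|>16Tr=4a$. This contradicts $\|w_T\|\le2r+\Lambda+\Lambda'\le4a$.

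Therefore $2\Pr(\Lambda>a)\ge\Pr(\max\{\Lambda,\Lambda'\}>a)\ge3/4$. ∎

## 4.5 Proof of Theorem 3.1

**One perturbed run.** Condition on everything before super-epoch $k$, and take $y=y_k$. We claim that

$$\mathbb EN_k\le\tfrac83\,T\Pr(\Lambda>a)+D/\epsilon^2 .$$

If $\lambda_{\min}(\nabla^2f(y))\le-5a$, this follows from $N_k\le T$ and Lemma 4.5.

Otherwise, on the event $\Lambda\le a$, every $x_t$ lies within $2a$ of $y$, so $\lambda_{\min}(\nabla^2f(x_t))\ge-7a>-\sqrt\epsilon$. Such a point is bad only if $\|\nabla f(x_t)\|>\epsilon$. Thus

$$N_k\le T\,\mathbf 1_{\Lambda>a}+\sum_{t<T}\|\nabla f(x_t)\|^2/\epsilon^2,$$

and the claim follows from Lemma 4.3.

Markov's inequality gives $\Pr(\Lambda>a)\le TD/a^2$, and $aT\ge1$ gives $\epsilon^{-2}\le T^2/a^2$. So $\mathbb EN_k\le4T^2D/a^2=D/(4r^2)$. By Lemma 4.3,

$$f(y_k)-\mathbb Ef(\hat y)\ge r^2\big(\mathbb EN_k-\tfrac12\big).\tag{4.7}$$

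**One super-epoch.** Condition also on the unperturbed run, which is independent of the perturbed one. If $\tilde y$ is accepted, the decrease is at least $\mathscr F\ge r^2T$, which exceeds the right side of (4.7). If not, (4.7) itself applies. Writing $\mathbb E_k$ for expectation given everything before super-epoch $k$, we obtain

$$\mathbb E_k\big[f(y_k)-f(y_{k+1})\big]\ge r^2\,\mathbb E_k\big[N_k-\tfrac12\big].\tag{4.8}$$

**Summation.** Since $r^2=\epsilon^2/(1024K^2)$, summing (4.8) over $k<S$ proves (3.1).

For (3.2), sum only over those $k<S$ with $\tau\ge kT$, an event decided before super-epoch $k$. These $k$ form an initial segment, so the decreases telescope to at most $\Delta$. Put $\tau_S=\min\{\tau,ST\}$. There are at most $\tau_S+1$ such $k$, and their $N_k$ add up to at least $\tau_S$. Hence

$$\Delta\ge\tfrac12r^2(\mathbb E\tau_S-1).$$

Letting $S\to\infty$ proves (3.2). ∎

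**Remark 4.6.** The Hessian Lipschitz constant of the individual $f_i$ enters only in (4.6), where a factor $m$ is to spare. So Theorem 3.1 still holds if $f$ is $\rho$-Hessian Lipschitz and each $f_i$ is $l$-smooth and $m\rho$-Hessian Lipschitz.

# Chapter 5. Why the Printed Statement Must Be Adjusted

Theorem 3.2 of [Wan18] has a single logarithm, the radius $\sqrt b\,\epsilon^{3/4}$, and the batch size $n^{3/4}$ for every $n$. We show that each of these fails in an unconditional statement. The first two examples have identical components. They involve no sampling noise, so a concentration conjecture cannot rescue them.

Throughout, $l=\rho=\eta=1$, $y_0=0$, and $\mathscr F$ is arbitrary. We say that PSVRG *fails* at an iteration if both runs are at bad points. Each coordinate of $\zeta$ has second moment at most $r^2/d$. So for $r=O(1)$,

$$\Pr\big(\|(\zeta_1,\dots,\zeta_4)\|>d^{-1/3}\big)=O(d^{-1/3}).\tag{5.1}$$

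## 5.1 The Logarithm

**Proposition 5.1.** *Let $\epsilon=400^{-2}$, $r=O(1)$ and $d\to\infty$. There are instances with $\Delta=O(1)$ on which, for any $m,b,T$, PSVRG fails for the first $M=\lfloor\log^2d\rfloor$ iterations with probability $1-o(1)$.*

*Proof.* Let $A=1/100$, $\theta=1/\log d$, $\delta=d^{-1/3}$ and $\phi_j=2\pi j/3$. Fix a smooth function $g$ that equals $-s$ for $s\le2$ and is constant for $s\ge3$. Call the first four coordinates $u,z_1,z_2,z_3$, and let every $f_i$ equal

$$f=g(\theta u)+A\sum_{j=1}^3\cos(u+\phi_j)(1-\cos z_j).$$

The second and third derivatives have norm at most $12A+O(\theta^2)\le1$, and $\Delta=O(1)$. By (5.1), with probability $1-o(1)$ each of the first $M$ perturbations moves these coordinates by at most $\delta$. Assume this.

A point at iteration $t<M$ arises from $0$ through $t$ gradient steps and at most $M$ perturbations. We show by induction along this path that $|z_j|\le d^{-1/4}$.

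While that bound holds, $u=k\theta+O(M\delta)$ after $k$ steps, and in particular $\theta u\le2$. Step $k$ then multiplies $z_j$ by the positive number $1-A\cos(k\theta+\phi_j)+O(M\delta)$. Sums of $\cos(k\theta+\phi_j)$ over consecutive $k$ have absolute value at most $1/\sin(\theta/2)\le\pi\log d$. So every product of consecutive multipliers is at most $2d^{\pi A}$. It follows that $|z_j|\le2M\delta d^{\pi A}\le d^{-1/4}$, which closes the induction.

For every $u$, some $j$ has $\cos(u+\phi_j)\le-\frac12$. For this $j$, we get $\partial^2f/\partial z_j^2\le-\frac A2\cos z_j<-\sqrt\epsilon$. So the point is bad. ∎

The factor $\log^2d$ in Theorem 1.1 is therefore sharp for this algorithm.

## 5.2 The Radius

**Proposition 5.2.** *Let $d=1$ and $m\to\infty$. Put $n=m^4$, $b=m^3$, $\epsilon=m^{-2}$ and $r=\sqrt b\,\epsilon^{3/4}=1$, and let $m\le T\le\tilde O(m)$. There are instances with $\Delta/\epsilon^2=O(\epsilon^{-1/2})$ on which PSVRG fails for the first $\Omega(\epsilon^{-7/10})$ iterations with probability at least $1/2$.*

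*Proof.* Fix a smooth odd function $\psi$ with $\psi'(0)=-2$ and $\psi=1$ on $[1,\infty)$. Fix $C\ge\max\{2,\sup|\psi''|\}$. Let every $f_i$ equal $f$, where

$$f'(x)=C\epsilon\,\psi\big(x/(C\sqrt\epsilon)\big).$$

For small $\epsilon$ the smoothness assumptions hold, $\Delta=O(\epsilon^{3/2})$, and gradient steps have length $O(\epsilon)$. The origin is a bad fixed point, and every $x$ with $|x|\ge C\sqrt\epsilon$ is bad.

Put $M=\lfloor\epsilon^{-1/5}\rfloor$. By a union bound, with probability at least $1/2$ none of the first $M$ perturbed runs starts within $1/(2M)$ of $0$. Every point of the first $M$ super-epochs is either $0$ or within $O(\epsilon TM)$ of one of these starts. Both $\epsilon TM$ and $\sqrt\epsilon$ are $o(1/M)$, so PSVRG fails for all $MT=\Omega(\epsilon^{-7/10})$ iterations. ∎

## 5.3 The Batch Size

**Proposition 5.3.** *Let $n=16$, $m=n^{1/4}=2$, $b=n^{3/4}=8$, $\epsilon=1/400$, $r=O(1)$ and $d\to\infty$. There are a constant $c_0>0$ and instances with $\Delta=O(1)$ on which, for any $T\ge208$, PSVRG fails for the first $d^{c_0}$ iterations with probability $1-o(1)$.*

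*Proof.* Let $z=(z_1,z_2)$ be the first two coordinates. Put $c=\sqrt{27(19/20)^{100}}<\frac12$ and

$$H=\begin{pmatrix}3/4&0\\0&-1/16\end{pmatrix},\qquad A_1=\tfrac23I,\qquad A_2=\begin{pmatrix}0&c\\c&0\end{pmatrix},\qquad A_3=-I .$$

Let $A_4=\dots=A_{16}=(16H-A_1-A_2-A_3)/13$, so that the $A_i$ have mean $H$. Fix a smooth function $\psi$ that vanishes on $[-1,1]$, with $0\le\psi''\le\frac18$, $|\psi'''|\le1$, and $\psi''=\frac18$ outside $[-2,2]$.

The functions $f_i=\frac12\langle z,A_iz\rangle+\psi(z_2)$ satisfy the smoothness assumptions, and $\Delta=O(1)$. Every point of the strip $|z_2|\le1$ is bad, because $\frac1{16}>\sqrt\epsilon$.

Within the strip, an epoch whose second batch contains only the index $i$ multiplies $z$ by $E_i=I-2H+A_iH$. Explicitly,

$$E_1=\begin{pmatrix}0&0\\0&13/12\end{pmatrix},\quad E_2=\begin{pmatrix}-1/2&-c/16\\3c/4&9/8\end{pmatrix},\quad E_3=\begin{pmatrix}-5/4&0\\0&19/16\end{pmatrix}.$$

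The lower right entry of $E_2E_3^{100}E_2$ is $\frac{81}{64}(\frac{19}{16})^{100}-\frac{3c^2}{64}(\frac54)^{100}=0$. Hence $E_1E_2E_3^{100}E_2E_1=0$. So a certain pattern of batches over $208$ iterations sends $z$ to $0$.

Cut each super-epoch into blocks of $208$ iterations and a shorter remainder. Call a block a *reset* if both runs draw this pattern in it. Blocks are resets independently, with a fixed positive probability. A window of $W=\lfloor\frac1{10}\log d\rfloor$ iterations contains $\Omega(W)$ blocks, so it lacks a reset with probability $d^{-\Omega(1)}$.

Take $c_0$ small enough. By a union bound and (5.1), with probability $1-o(1)$ the following holds during the first $d^{c_0}$ iterations: every such window contains a reset, and every perturbation moves $z$ by at most $d^{-1/3}$.

Let $R_t$ be the largest $\|z\|$ among the current points and snapshots at iteration $t$. While the runs stay in the strip, $R_{t+1}\le4R_t+d^{-1/3}$. Also $R_t\le d^{-1/3}$ at the start and just after each reset. By induction, $R_t\le4^{W+1}d^{-1/3}<1$ throughout, so neither run leaves the strip. ∎

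So some lower bound on $b$ that grows with $d$ is needed. We do not claim that the one in Theorem 3.1 is the smallest possible.
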